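# Freeze the Features: Exact Parallel Scans for Test-Time Training

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-time training (TTT) layer stores its context in the weights of a small network, which it updates at every token by a gradient step, often with momentum. When this memory is linear in its weights, an associative scan evaluates the layer in parallel. Deep memories are instead parallelized by approximation or iteration, which leaves open whether some change of variables would give an exact scan. We settle this question for the square loss with token-dependent step sizes, for every real-analytic memory and every initialization. A scan exists if and only if the Jacobian of the memory is conserved, in which case the layer is a delta rule with fixed features. Otherwise, any continuous summary of $T$ consecutive tokens needs at least $T$ numbers. For standard deep memories at almost every initialization, no finite stack of scans suffices either. The proofs adapt the Lie-algebraic method developed to find the conservation laws of momentum flows.

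## 1. Introduction

Recurrent layers can be trained efficiently on long sequences when their updates can be merged in parallel. This is well understood for linear recurrences, but much less so for layers whose state is itself a network being trained.

**Parallel scans** evaluate a recurrence in logarithmic depth by representing its updates as elements of an associative product (Kogge & Stone, 1973; Blelloch, 1990). They apply to linear recurrences (Martin & Cundy, 2018), including the delta rule, which is gradient descent on a linear memory (Schlag et al., 2021; Yang et al., 2024). Linearity is not necessary: Riccati recurrences have an exact scan through Möbius maps (Farsang et al., 2026). Yau et al. (2025) ask which sequence models combine parallel training with cheap sequential inference, and study a broad class defined by scans.

**Deep memories and momentum.** TTT layers use a neural network as the memory (Sun et al., 2024), and Titans adds momentum and forgetting (Behrouz et al., 2025). These layers are usually parallelized by computing all gradients of a chunk at the same weights (see also Zhang et al., 2025), which changes the recurrence. Liu et al. (2026) obtain a parallel form when only the last layer is updated. Iterative solvers keep the recurrence but repeat the scan (Lim et al., 2024). For deep memories, Loo et al. (2026) guarantee exact recovery once there are as many iterations as tokens.

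**Lower bounds.** Kung (1976) limits the parallel speedup of scalar nonlinear rational recurrences when only arithmetic operations are allowed. Complexity theory separates families of linear and nonlinear recurrent networks, for worst-case weights and under standard conjectures (Merrill et al., 2024; 2026). Heo et al. (2026) use Lie algebras to study the role of depth in parallelizable models. To our knowledge, no earlier result decides whether a given TTT layer has an exact scan.

**Conservation laws and Lie algebras.** Marcotte et al. (2023; 2024) find the quantities that training conserves on every dataset. They treat the data as a control, lift momentum dynamics to phase space, and compute the Lie algebra generated by the resulting vector fields. A TTT layer is a control system of this kind. Their count of conservation laws uses the dimension of the algebra *at a point*. Scans are constrained by its dimension *as a vector space*, in analogy with the superposition theorem of Lie & Scheffers (1893).

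**Contributions.** We give a **complete characterization of the TTT layers that have an exact scan** (Theorem 2.5), allowing arbitrary continuous encodings and asking only for the outputs from one fixed initialization. We prove a **gap**: chunk summaries have either bounded size or size linear in the chunk length (Proposition 3.1 and Theorem 2.5). The main step is a **rigidity theorem**, by which a finite-dimensional Lie algebra forces every feature to be conserved (Theorem 3.5). Thus **a deep memory has a scan only if its hidden weights never move** (Corollary 4.1). Finally, **no finite stack of scans** computes a generic deep memory (Theorem 4.3 and Proposition 4.4). None of these results needs a complexity assumption.

## 2. Scans for Test-Time Training

We define the layers and the scans, and then state the characterization.

### 2.1 Momentum dynamics

A **memory** is a real-analytic map $g:\mathbb R^D\times\mathbb R^d\to\mathbb R^o$, with weights $\theta\in\mathbb R^D$ and key $k\in\mathbb R^d$. We write $g_k=g(\cdot,k)$ and $J_k=\partial_\theta g_k$. A **token** contains a key $k$, a value $v\in\mathbb R^o$ and a step size $\eta>0$. Its loss is
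$$\ell_{k,v}(\theta)=\tfrac12|g_k(\theta)-v|^2 .$$
Starting from fixed weights $\theta_0$ and from $m_0=0$, the layer computes
$$m_t=\beta_tm_{t-1}-\eta_t\nabla\ell_{k_t,v_t}(\theta_{t-1}),\qquad \theta_t=\theta_{t-1}+m_t. \tag{1}$$
Its **output** on a query $q\in\mathbb R^d$ is $g_q(\theta_t)$.

### 2.2 Main examples

**Examples of layers.** A *layer* means any of the following.

- **Heavy ball:** (1) with a constant $\beta\in[0,1)$. We call the case $\beta=0$ the **plain layer**.
- **Gated momentum:** (1) with $\beta_t\in(0,1)$ included in the token.
- **Momentum flow:** the token includes a duration $\delta>0$, during which $\ddot\theta+\tau\dot\theta=-\eta\nabla\ell_{k,v}(\theta)$. Here $\tau>0$ is fixed and $m=\dot\theta$. Solutions exist for all positive times because $\frac12|\dot\theta|^2+\eta\ell_{k,v}$ does not increase.

In each case the tokens form a connected open set $\mathcal X$, and the outputs are analytic in the tokens and the query. A *word* is a finite sequence of tokens. For a word $u$ of the plain layer, $F_u:\mathbb R^D\to\mathbb R^D$ is the composition of its gradient steps.

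All our lower bounds also hold for gated momentum with the forget gate of Titans, $\theta_t=(1-\alpha_t)\theta_{t-1}+m_t$, where $\alpha_t\in(0,1)$ is part of the token.

**Examples of memories.** Deep linear networks are analytic. So are networks with GELU, SiLU, tanh or SwiGLU activations, with or without residual connections and layer normalization with a positive stabilizing constant.

### 2.3 Scans and summaries

**Definition 2.1** (Scan). A *scan of width $N$* consists of a continuous associative operation $\odot$ on $\mathbb R^N$, a continuous encoder $E:\mathcal X\to\mathbb R^N$ and a point $s_0$. It *computes* the layer if, for words of all lengths, the output is a function of $q$ and
$$s_t=s_0\odot E(x_1)\odot\cdots\odot E(x_t).$$

**Definition 2.2** (Summary). A *summary of width $N$* for chunks of length $T$ is a continuous map $S:\mathcal X^T\to\mathbb R^N$ with the following property. If $S(u)=S(u')$, then $wuw'$ and $wu'w'$ have the same outputs for all words $w,w'$, possibly empty.

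A scan gives summaries of one width for all $T$, by multiplying the encodings within the chunk. Storing the chunk gives a summary of width $T\dim\mathcal X$.

The next example shows that a nonlinear memory can hide a scan.

**Example 2.3.** Take $\theta=(a,b)$ and $g=ab$, with $a_0+b_0\ne0$. Suppose that each token runs the exact *gradient flow* of $\frac12(ab-v)^2$ for a time $\eta$. The balancedness $\Delta=a^2-b^2$ is conserved, so $\omega=(a+b)^2$ solves the Riccati equation
$$\dot\omega=\tfrac12\Delta^2+2v\omega-\tfrac12\omega^2 .$$
The token therefore acts on $\omega$ by the Möbius map with matrix
$$\exp\left(\eta\begin{pmatrix}v&\Delta^2/2\\ 1/2&-v\end{pmatrix}\right).$$
Since $g=(\omega-\Delta^2/\omega)/4$, this is a scan of width four.

We will show that such examples disappear with gradient steps or with momentum. The following term is borrowed from Chizat et al. (2019), but is used here in an exact sense.

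**Definition 2.4** (Lazy memory). Let $V$ be the span of the ranges of all $J_k(\theta_0)^\top$. The memory is *lazy at $\theta_0$* if $J_k(\theta)=J_k(\theta_0)$ for every key $k$ and every $\theta\in\theta_0+V$.

Affine memories are lazy. So is $g=a+b^2$ when $b_0=0$.

**Theorem 2.5** (Characterization). *For every memory, initialization and layer, the following are equivalent.*

1. *A scan computes the layer.*
2. *For some $T$, chunks of length $T$ have a summary of width less than $T$.*
3. *The memory is lazy at $\theta_0$.*

*The implication $2\Rightarrow3$ also holds when tokens and queries are restricted to nonempty open sets.*

In particular, the memory of Example 2.3 has no scan under the momentum flow, for any $\tau>0$. This parallels the loss of conservation laws under momentum found by Marcotte et al. (2024).

## 3. From Scans to Conservation Laws

We first measure summaries by a rank and remove the momentum. We then turn a bound on the rank into a bound on a Lie algebra.

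### 3.1 The rank of a chunk

A *context function* on $\mathcal X^T$ maps $u$ to one coordinate of the output on $wuw'$, for fixed $w,w'$ and $q$. Let $\rho_T$ be the largest number of context functions whose differentials are linearly independent at some point. Rank bounds on information transfer go back to Abelson (1980). The following proposition is proved in Appendix A.

**Proposition 3.1** (Gap).

*(a) Suppose $\rho_T\ge T$, and restrict tokens and queries to nonempty open sets. There is $\varepsilon_T>0$ such that every continuous map from chunks to $\mathbb R^{T-1}$ identifies two chunks whose outputs differ by at least $\varepsilon_T$ in some context.*

*(b) Either $\rho_T\ge T$ for all $T$, or $\sup_T\rho_T<\infty$.*

### 3.2 Removing momentum in phase space

Without forcing, the momentum flow conserves $\theta+\dot\theta/\tau$, one of the two variables in the structure theorem of Marcotte et al. (2024). This is where the weights come to rest. Accordingly, define the *resting point*
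$$\pi(\theta,m)=\begin{cases}\theta+\frac{\beta}{1-\beta}m&\text{for heavy ball},\\ \theta&\text{for gated momentum},\\ \theta+m/\tau&\text{for the momentum flow}.\end{cases}$$

**Lemma 3.2.** *For every layer and $T\ge0$, there are analytic maps $\iota_j$ from plain words of length $T$ to words of the layer, of length depending only on $j$ and $T$, with the following property. The state reached from $(\theta,m)$ by $\iota_j(u)$ converges to $(F_u(\pi(\theta,m)),0)$ as $j\to\infty$, locally in $C^1$ in $(\theta,m,u)$.*

*Consequently, if the ranks of the layer are bounded, so are those of the plain layer.*

See Appendix B for a proof.

### 3.3 The Lie algebra of a memory

A plain step is $\theta\mapsto\theta+\nabla\phi(\theta)$, where
$$\phi=c\cdot g_k-\tfrac\eta2|g_k|^2,\qquad c=\eta v .$$
As $(c,\eta)$ ranges over $\mathbb R^{o+1}$, these potentials form a vector space $\mathcal L_k$. Define
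$$\mathcal W=\operatorname{span}\{(\nabla^2\phi)^j\nabla\psi:\ k\in\mathbb R^d,\ \phi,\psi\in\mathcal L_k,\ j\ge0\}.$$
The fields with $j=0$ govern gradient flows. Those with $j\ge1$ appear because a step follows a straight line.

We use Nagano's theorem (1966). For a Lie algebra of analytic vector fields, each point lies on a connected immersed analytic submanifold whose tangent spaces are the values of the algebra. This *leaf* contains every integral curve of a field of the algebra that meets it. Let $M$ be the leaf of $\mathrm{Lie}(\mathcal W)$ through $\theta_0$.

We must discard the fields that no output can detect. View vector fields as differential operators, and let $\mathcal A$ be the unital associative algebra generated by $\mathcal W$. Set
$$\mathcal O=\operatorname{span}\{Ag_{q,i}:A\in\mathcal A,\ q\in\mathbb R^d,\ i\le o\},$$
$$\mathcal I=\{A\in\mathcal A:(BAf)(\theta_0)=0\text{ for all }B\in\mathcal A,\ f\in\mathcal O\}.$$
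Then $\mathcal I$ is a two-sided ideal. An analytic function vanishes on $M$ exactly when all its iterated derivatives along $\mathrm{Lie}(\mathcal W)$ vanish at $\theta_0$. Hence
$$A\in\mathcal I\iff Af=0\text{ on }M\text{ for all }f\in\mathcal O. \tag{2}$$
The **Lie algebra of the memory** is the image $\mathfrak g$ of $\mathrm{Lie}(\mathcal W)$ in $\mathcal A/\mathcal I$.

**Proposition 3.3.** *If the ranks of the plain layer are bounded, then $\dim\mathfrak g<\infty$.*

The proof, in Appendix C, uses generating series in the manner of Fliess (1983) and the discrete-time vector fields of Jakubczyk & Sontag (1990).

**Example 3.4.** Return to $g=ab$, with $a_0=b_0\ne0$, and take $\phi=\frac12g^2$. On the diagonal $a=b$ we have $(\nabla^2\phi)^j\nabla g=(3a^2)^j\nabla g$. These fields send $g$ to the linearly independent functions $2\cdot3^ja^{2j+2}$, so $\mathfrak g$ is infinite-dimensional.

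### 3.4 Conservation of features

**Theorem 3.5** (Rigidity). *If $\dim\mathfrak g<\infty$, then the memory is lazy at $\theta_0$.*

The proof, in Appendix D, finds three successive families of conserved quantities: certain Hessian eigenvalues, the tangent kernel $J_qJ_{q'}^\top$, and the Jacobians themselves.

*Proof of Theorem 2.5.* For $1\Rightarrow2$, take $T$ larger than the width of the scan.

Assume 2. Proposition 3.1(a) gives $\rho_T<T$, so the ranks are bounded by part (b). Lemma 3.2, Proposition 3.3 and Theorem 3.5 then give 3.

Assume 3. On $\theta_0+V$, with $J_k$ evaluated at $\theta_0$,
$$\nabla\ell_{k,v}(\theta)=J_k^\top\big(g_k(\theta_0)+J_k(\theta-\theta_0)-v\big)\in V .$$
Each token thus acts on $(\theta-\theta_0,m)\in V\times V$ by an affine map that depends continuously on the token. Composition of affine maps is a scan. ∎

## 4. Scans for Neural Networks

A *deep memory* has weights $\theta=(W,\theta')$ and the form
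$$g(\theta,k)=Wh(\theta',k)+b(k). \tag{3}$$
Here $h$ is an analytic feature map with hidden weights $\theta'$, and $b$ is a fixed analytic term, such as a residual connection.

### 4.1 A single scan

**Corollary 4.1.** *A layer with memory (3) has a scan if and only if no word ever changes $\theta'$. If instead each $g_k$ is bounded, a scan exists if and only if no word changes any weight.*

The second case covers memories ending in a layer normalization whose gain and offset are fixed at test time.

*Proof.* Suppose (3) is lazy. The $W$-block of $J_k$ determines $h(\theta',k)$, so $h(\cdot,k)$ is constant on $\theta'_0+V'$, where $V'$ is the projection of $V$ onto the hidden weights. The space $V'$ is spanned by the vectors $y=\partial h^\top W_0^\top c$, with $\partial h=\partial_{\theta'}h(\theta_0',k)$. Each satisfies $\partial h\,y=0$, hence $|y|^2=c^\top W_0\,\partial h\,y=0$. So $V'=0$ and $\theta'$ never moves. Conversely, if $\theta'$ never moves, the recurrence is affine.

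A bounded function with constant Jacobian on $\theta_0+V$ is constant there. In the second case, laziness therefore means $J_kJ_k^\top=0$ at $\theta_0$ for all $k$, that is, $V=0$. ∎

### 4.2 Stacks of scans

A *stack* of $R$ scans of width $N$ has states
$$s^r_t=s^r_{t-1}\odot_r E_r\big(x_t,\ (s^i_{t-1},s^i_t)_{i<r}\big),\qquad r=1,\dots,R.$$
The initial states are fixed, the encoders are continuous, and the operations are continuous and associative. The output is any function of $(s^1_t,\dots,s^R_t,q)$.

This includes multilayer linear recurrent networks with arbitrary continuous tokenwise maps. It also includes any fixed number of parallel Newton iterations from a constant initial guess.

The obstruction to stacks is a version of the genuine nonlinearity of Lax (1957).

**Definition 4.2.** The memory is *genuinely nonlinear at $\theta_0$* if, for some $\ell=\ell_{k,v}$, the Hessian $\nabla^2\ell(\theta_0)$ has a simple eigenvalue whose unit eigenvector $e$ satisfies
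$$\langle\nabla\ell(\theta_0),e\rangle\ne0\quad\text{and}\quad D^3\ell(\theta_0)[e,e,e]\ne0 .$$

**Theorem 4.3.** *If the memory is genuinely nonlinear at $\theta_0$, then no stack of scans computes the layer, whatever $R$ and $N$.*

**Proposition 4.4.** *Suppose that in (3) the function $\theta'\mapsto|h(\theta',k)|^2$ is nonconstant for some $k$. Then the memory is genuinely nonlinear at almost every $\theta_0$.*

These results are proved in Appendices E and F. They cover deep linear networks and multilayer perceptrons with any nonconstant analytic activation, of every width and every depth at least two.

## Conclusion

A TTT layer has an exact scan precisely when it learns no features. Example 2.3 shows that a different update rule can escape this alternative.

Our results concern token-dependent step sizes and exact or high-accuracy evaluation. We give no quantitative estimate of $\varepsilon_T$, so they are compatible with good practical approximations. They do not constrain parallel algorithms other than scans and finite stacks of scans. Which exceptional non-lazy memories can be computed by a stack remains open.

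## A. Proof of Proposition 3.1

**(a)** Some $T\times T$ Jacobian minor of $T$ context functions is nonzero. This minor is analytic in the chunk, the contexts and the queries. It is therefore nonzero at a point where all of them lie in the prescribed open sets.

The $T$ functions are then jointly injective on a small closed $T$-dimensional ball of chunks. By compactness, their values at antipodal boundary points differ by at least some $\varepsilon_T>0$ in the maximum norm. By the Borsuk–Ulam theorem, every continuous map from this boundary sphere to $\mathbb R^{T-1}$ identifies two antipodal points.

**(b)** At a word $u$ of length $T$, let $C_t$ be the image of the tangent space of the $t$-th token under the joint differential of all context functions. Call $u$ *generic* if $\dim(C_1+\dots+C_t)$ takes its maximal value for every $t\le T$. Generic words form a dense open set, by analyticity.

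If $\rho_T<T$, one of these dimensions fails to increase. So there is $t_0\le T$ such that every generic word satisfies
$$C_{t_0}\subseteq C_1+\dots+C_{t_0-1}.$$

For $L>T$, choose a generic word of length $L$ whose windows of length $T$ are all generic. A context function of the long word restricts to a context function of each window. Hence, in the long word, $C_t\subseteq\sum_{s<t}C_s$ whenever $t_0\le t\le L-T+t_0$. Only $T-1$ other positions remain, so $\rho_L\le(T-1)\dim\mathcal X$. ∎

## B. Proof of Lemma 3.2

We build a *wait*, a word whose state map tends to $(\theta,m)\mapsto(\pi(\theta,m),0)$. For each plain token $(k,v,\eta)$ we also build a *kick*, whose limit sends $(\theta,0)$ to a state with resting point $\theta-\eta\nabla\ell_{k,v}(\theta)$. All limits are local in $C^1$. Waits use an arbitrary fixed key and value.

**Heavy ball.** A step of size zero preserves $\pi$ and multiplies $m$ by $\beta$. The wait consists of $j$ tokens of step size $\epsilon_j$. Choose $\epsilon_j>0$ so that, on the ball of radius $j$, their state map is within $1/j$ in $C^1$ of that of $j$ zero steps. The kick is $(k,v,(1-\beta)\eta)$.

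**Gated momentum.** The wait is one token with step size $1/j$, and the kick has step size $\eta$. In both, set the momentum gate to $1/j$, and likewise the forget gate if there is one.

**Momentum flow.** The unforced flow preserves $\pi$ and damps $m$ exponentially. The wait has duration $j$ and a step size $\epsilon_j$ chosen as for heavy ball. The kick has duration $1/j$ and step size $j\tau\eta$. After rescaling time to $[0,1]$, it solves
$$\theta'=m/j,\qquad m'=-\tau m/j-\tau\eta\nabla\ell_{k,v}(\theta).$$
Its state map therefore tends to $(\theta,m)\mapsto(\theta,m-\tau\eta\nabla\ell_{k,v}(\theta))$.

Let $\iota_j(u)$ be a wait, followed by a kick and a wait for each token of $u$. Local $C^1$ convergence is preserved by composition, which proves the first claim.

For the second, take a nonzero $r\times r$ Jacobian minor of plain context functions. Replace each $wuw'$ by $\iota_j(w)\iota_j(u)\iota_j(w')$. The minor remains nonzero for large $j$. By the chain rule, the layer has rank at least $r$ at $\iota_j(u)$. ∎

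## C. Proof of Proposition 3.3

**Steps as operators.** Fix a key $k$, write $\zeta=(c,\eta)$, and let $\phi_\zeta\in\mathcal L_k$ be the corresponding potential. Expand
$$U_k(\zeta)f=f\circ(\mathrm{id}+\nabla\phi_\zeta)$$
as a formal series in $\zeta$. Its coefficients are differential operators and its constant term is the identity, so it is invertible. The chain rule gives
$$\partial_{\zeta_a}U_k=Y_a(\zeta)\,U_k,\qquad Y_a(\zeta)=\sum_{j\ge0}(-\nabla^2\phi_\zeta)^j\,\nabla(\partial_{\zeta_a}\phi_\zeta). \tag{4}$$
The coefficients of the series $Y_a$, over all keys, span $\mathcal W$. By (4) and induction on the degree, the coefficients of $U_k$ lie in $\mathcal A$. They generate $\mathcal A$, since $Y_a=(\partial_{\zeta_a}U_k)U_k^{-1}$.

For a sequence of keys and parameters $z=(\zeta_1,\dots,\zeta_T)$, put
$$U(z)=U_{k_1}(\zeta_1)\cdots U_{k_T}(\zeta_T).$$
Then $U(z)f$ is the Taylor series of $f\circ F_z$. In particular:

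$(*)$ *Every element of $\mathcal O$ is a linear combination of Taylor coefficients at $z=0$ of functions $g_{q,i}\circ F_z$.*

**A formal rank.** Work in $(\mathcal A/\mathcal I)[[z]]$. The maps $A\mapsto(BAf)(\theta_0)$ embed this module in a product of copies of the integral domain $\mathbb R[[z]]$. Linear independence over $\mathbb R[[z]]$ is therefore detected by minors. Let $r$ be the largest number of independent partial derivatives $\partial_aU$. We claim that $r\le\rho_T$.

Indeed, $r$ of the analytic functions $z\mapsto(B(f\circ F_z))(\theta_0)$ have a Jacobian minor with nonzero Taylor series. This minor is nonzero at some $z$ with positive step sizes.

Consider a direction at $z$ that annihilates all context functions. By analyticity, it also annihilates those with arbitrary real prefix and suffix parameters, and hence their Taylor coefficients in these parameters. Those coefficients span the functions $(B(f\circ F_z))(\theta_0)$. This proves the claim.

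**Maximality.** Since the $\rho_T$ are bounded, we may choose a key sequence whose formal rank $r$ is maximal over all lengths. Let $\mathbb F$ be the fraction field of $\mathbb R[[z]]$, extend scalars to $\mathbb F$, and define
$$\mathfrak h=\{Y\in\mathcal A/\mathcal I:\ UY\in\operatorname{span}_{\mathbb F}(\partial_aU)_a\}.$$

Append a token with any key $k$ and new variables $\zeta$. By (4), the partial derivatives of $U(z)U_k(\zeta)$ are $(\partial_aU)U_k$ and $UY_b(\zeta)U_k$. Cancel the invertible factor $U_k$. By maximality, any $r$ independent elements $\partial_aU$ become dependent when $UY_b(\zeta)$ is added, so all the corresponding minors vanish.

These minors are linear in the added row, and only that row involves $\zeta$. They therefore also vanish with each coefficient of $Y_b$ in its place. Thus $\mathfrak h$ contains the image of $\mathcal W$.

Next, suppose $\delta U=UY$ and $\delta'U=UY'$, where $\delta,\delta'$ are $\mathbb F$-linear combinations of the $\partial_a$. Since $Y,Y'$ do not depend on $z$, we get $[\delta,\delta']U=U[Y,Y']$. The derivation $[\delta,\delta']$ is again such a combination. So $\mathfrak h$ is a Lie algebra and contains $\mathfrak g$.

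Finally, if $Y_1,\dots,Y_s$ are independent over $\mathbb R$, then $UY_1,\dots,UY_s$ are independent over $\mathbb R[[z]]$: cancel $U$ and compare coefficients. Hence $\dim\mathfrak g\le r$. ∎

## D. Proof of Theorem 3.5

Assume $\dim\mathfrak g<\infty$. All fields of $\mathcal W$ are tangent to $M$, so identities on $M$ may be differentiated along them. We write $\nabla_XY$ for the derivative of a field $Y$ along $X$.

In D.1–D.3 the key is fixed and omitted. We put
$$G(c)=\nabla^2(c\cdot g),\qquad \ell_v=\tfrac12|g|^2-v\cdot g\in\mathcal L,$$
so that
$$\nabla^2\ell_v=J^\top J+G(g-v). \tag{5}$$

### D.1 Conserved eigenvalues

Let $\phi\in\mathcal L$ and $H=\nabla^2\phi$, with spectral projectors $\Pi_\lambda$. An eigenvalue is *visible at $\theta$* if $\Pi_\lambda J^\top\ne0$ there. The visible eigenvalues are those of the restriction of $H$ to the smallest $H$-invariant subspace containing $\operatorname{range}J^\top$. Let $\Lambda(\phi)$ be the set of eigenvalues visible somewhere on $M$.

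**Lemma D.1.** *The set $\Lambda(\phi)$ is finite. Each $\lambda\in\Lambda(\phi)$ is visible on a dense subset of $M$ and satisfies $|\lambda|\le\|H(\theta_0)\|$. For $\psi\in\mathcal L$, the field $\Pi_\lambda\nabla\psi$ agrees on $M$ with an element of $\mathcal W$.*

*Proof.* The measure $\mu_\theta=\sum_\lambda\|\Pi_\lambda J^\top\|_F^2\,\delta_\lambda$ has moments
$$\int\lambda^j\,d\mu_\theta=\sum_i\langle H^j\nabla g_i,\nabla g_i\rangle(\theta). \tag{6}$$
Each summand is a field of $\mathcal W$ applied to $g_i$. By (2), these functions of $\theta\in M$ span a finite-dimensional space as $j$ varies. So the array of moments, indexed by $(j,\theta)$, has finite rank.

Finitely supported signed measures are determined by their moments. The measures $\mu_\theta$ are therefore spanned by finitely many of them, whose supports cover $\Lambda(\phi)$.

Let $p_\lambda$ be a polynomial equal to one at $\lambda$ and zero on the rest of $\Lambda(\phi)$. On $M$ we have $\Pi_\lambda J^\top=p_\lambda(H)J^\top$. This matrix is analytic and not identically zero, so $\lambda$ is visible on a dense set. By continuity, $\lambda$ is an eigenvalue of $H(\theta_0)$. Finally, $\nabla\psi\in\operatorname{range}J^\top$, so $\Pi_\lambda\nabla\psi=p_\lambda(H)\nabla\psi$ on $M$. ∎

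### D.2 A nonzero eigenvalue forces growth

**Lemma D.2.** *If $0\ne\lambda\in\Lambda(\phi)$, then both $|\nabla\phi|$ and $\lambda\phi$ are unbounded above on $M$.*

*Proof.* Write $\nabla\phi=\sum_\nu P_\nu$ on $M$, with $P_\nu=\Pi_\nu\nabla\phi$, and put $P=P_\lambda$. Let $E=\Pi_\lambda\nabla\psi$ for some $\psi\in\mathcal L$. Differentiating $HE=\lambda E$ along a tangent field $X$ gives
$$D^3\phi[X,E,\cdot]=(\lambda I-H)\nabla_XE .$$
Take $X=P_\nu$ and pair with $E$. This gives $D^3\phi[P_\nu,E,E]=0$. Now take $X=E$ and pair with $P_\nu$. This gives $\langle\nabla_EE,P_\nu\rangle=0$ for $\nu\ne\lambda$. Since $\langle\nabla\phi,E\rangle=\langle P,E\rangle$, it follows that
$$E\langle P,E\rangle=\langle HE,E\rangle+\langle\nabla\phi,\nabla_EE\rangle=\lambda|E|^2+\langle P,\nabla_EE\rangle. \tag{7}$$

If $P$ vanished on $M$, then (7) would give $E=0$ for every $\psi$, and $\lambda$ would be visible nowhere. So $P\ne0$ somewhere on $M$.

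Taking $E=P$ in (7) gives $P|P|^2=2\lambda|P|^2$. We also have $P\phi=|P|^2$. Along an integral curve of $P$ starting where $|P|^2=a>0$,
$$|P|^2=ae^{2\lambda t},\qquad \phi=\phi|_{t=0}+\frac a{2\lambda}\big(e^{2\lambda t}-1\big).$$
The field $p_\lambda(H)\nabla\phi$ is defined on all of $\mathbb R^D$, and the speed of the curve is bounded on bounded time intervals. So the curve exists for all $t\in\mathbb R$, and it stays in $M$. Let $\lambda t\to+\infty$ and use $|\nabla\phi|\ge|P|$. ∎

### D.3 A single key

**Lemma D.3.** *On $M$, the matrix $J$ is bounded and $G(c)J^\top=0$ for all $c\in\mathbb R^o$.*

*Proof.* We may assume that $J$ is not identically zero on $M$. Put
$$\Gamma(c)=\max\Lambda(c\cdot g),\qquad C=\sup_{|v|\le1}\|\nabla^2\ell_v(\theta_0)\| .$$

We first show that $\Gamma(g(\theta))\le C$ for every $\theta\in M$. Set $c=g(\theta)$. By Lemma D.1, there is a nearby point $\bar\theta\in M$ at which $\Gamma(c)$ is visible for $c\cdot g$ and $v=g(\bar\theta)-c$ has norm at most one.

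At $\bar\theta$, equation (5) reads $\nabla^2\ell_v=J^\top J+G(c)$. This matrix and $G(c)$ have the same invariant subspaces containing $\operatorname{range}J^\top$. Compare their restrictions to the smallest one. Since $J^\top J\succeq0$,
$$\Gamma(c)\le\max\Lambda(\ell_v)\le C .$$

Now fix $\theta_1\in M$ and a unit vector $n\in\operatorname{range}J(\theta_1)^\top$. Let $\xi=D^2g(\theta_1)[n,n]\in\mathbb R^o$. For every $c$,
$$c\cdot\xi=n^\top G(c)(\theta_1)\,n\le\Gamma(c).$$
Taking $c=g(\theta)$ shows that $\xi\cdot g\le C$ on $M$. Lemma D.2 then gives $\Gamma(\xi)\le0$. Taking $c=\xi$ gives $|\xi|^2\le0$, so $\xi=0$.

By (5), at $\theta_1$ we now have $|Jn|^2=n^\top\nabla^2\ell_0\,n\le C$. As $\theta_1$ and $n$ were arbitrary, $J$ is bounded on $M$. Each $\nabla(c\cdot g)$ is therefore bounded, and Lemma D.2 gives $\Lambda(c\cdot g)=\{0\}$. This says that $G(c)J^\top=0$. ∎

Restoring the key, we obtain three facts on $M$.

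- **(F1)** The derivative of $J_k$ along any vector in $\operatorname{range}J_k^\top$ vanishes.
- **(F2)** The generators of $\mathcal W$ with key $k$ take values in $\operatorname{range}J_k^\top$, because every $\nabla^2\phi$ with $\phi\in\mathcal L_k$ preserves this range.
- **(F3)** For $X=J_k^\top c$ we have $\nabla_XX=0$. Its flow on $M$ is therefore $\Phi_s(\theta)=\theta+sX(\theta)$, for all $s\in\mathbb R$.

### D.4 The tangent kernel is conserved

**Lemma D.4.** *For all $q,q'$, the matrix $K(q,q')=J_qJ_{q'}^\top$ is constant on $M$.*

*Proof.* Fix $X=J_k^\top c$. We first show that $\operatorname{ad}X$ is nilpotent on $\mathfrak g$.

Let $\ell_0=\frac12|g_k|^2$, $Z=\nabla\ell_0$ and $H=\nabla^2\ell_0$. On $M$ we have $HJ_k^\top=J_k^\top K(k,k)$. So $H$ preserves $\operatorname{range}J_k^\top$ and is positive definite there, which gives $0\notin\Lambda(\ell_0)$. Choose a polynomial $p$ with $\lambda p(\lambda)=1$ on $\Lambda(\ell_0)$, and set $Y=p(H)X\in\mathcal W$.

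On $M$ we have $Y=J_k^\top p(K(k,k))c$. By (F1),
$$\nabla_ZY=\nabla_XY=\nabla_YX=0,\qquad \nabla_YZ=HY=X .$$
Thus $[Y,Z]=X$ and $[Y,X]=0$ on $M$, and hence in $\mathfrak g$ by (2). For $j\ge0$,
$$(\operatorname{ad}X)^{j+1}=\big[\operatorname{ad}Y,\ \operatorname{ad}Z\,(\operatorname{ad}X)^j\big].$$
Every positive power of $\operatorname{ad}X$ has trace zero, so $\operatorname{ad}X$ is nilpotent. This is the classical argument of Jacobson's lemma.

Suppose now that $X^2g_q=0$ on $M$. With $X'=\nabla g_{q',i'}$, the identity
$$X^nX'g_{q,i}=\sum_{j=0}^n\binom nj\big((\operatorname{ad}X)^jX'\big)X^{n-j}g_{q,i}$$
and (2) show that $X^nK(q,q')=0$ on $M$ for large $n$. So $K(q,q')$ is polynomial along each of the full lines in (F3). It is bounded by Lemma D.3, hence constant along these lines. We have proved that, on $M$,
$$X^2g_q=0\quad\Longrightarrow\quad XK(q,q')=0\ \text{ for all }q'. \tag{8}$$

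By (F1), $X^2g_k=XK(k,k)c=0$. Applying (8) with $q=k$ gives $X^2g_{q'}=XK(q',k)c=0$ for every $q'$. Applying (8) again gives $XK(q,q')=0$ for all $q,q'$.

By (F2), every field of $\mathcal W$ annihilates $K(q,q')$ on $M$, and so do their brackets. These fields span the tangent spaces of the connected manifold $M$. ∎

### D.5 The features are conserved

Fix $\theta\in M$, $X=J_k^\top c$ and $f=g_{q,i}$. Write $G=\nabla^2(c\cdot g_k)(\theta)$ and $n=\nabla f(\theta)$. We show that $Gn=0$.

The flow $\Phi_s$ is a diffeomorphism of $M$, with differential $I+sG$ on $T_\theta M$. The vector $n_s=\nabla f(\Phi_s(\theta))$ is tangent to $M$, so $n_s=(I+sG)y_s$ for some $y_s\in T_\theta M$.

By Lemma D.4, $|n_s|=|n|$ and $Xf$ is constant on $M$. Hence $f\circ\Phi_s-f$ is constant on $M$. Differentiating along $y_s$ gives
$$\langle n,y_s\rangle=\langle n_s,(I+sG)y_s\rangle=|n|^2 .$$

Split $y_s=a_s+b_s$, with $a_s\in T_\theta M\cap\ker G$ and $b_s$ in the orthogonal complement of this space within $T_\theta M$. Since $G$ is symmetric, $a_s$ is orthogonal to both $b_s$ and $Gb_s$. Therefore
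$$|n|^2=|a_s|^2+|b_s+sGb_s|^2 .$$
The matrix $G$ is injective on the complement, so $b_s\to0$ as $s\to\infty$. Then $\langle n,a_s\rangle\to|n|^2$ while $|a_s|\le|n|$, which forces $a_s\to n$. Hence $Gn=0$.

Thus the derivative of every $J_k$ along every $\nabla g_{q,i}$ vanishes on $M$. By (F2), as at the end of D.4, every $J_k$ is constant on $M$. The lines in (F3) then have constant directions, and these directions span $V$. So $M\supseteq\theta_0+V$, and the memory is lazy. ∎

## E. Proof of Theorem 4.3

Fix $\ell=\ell_{k,v}$ as in Definition 4.2, and let $H=\nabla^2\ell$. On an open neighborhood $\Omega$ of $\theta_0$, the simple eigenvalue extends to an analytic function $\lambda(\theta)$, and both conditions of the definition persist. For $\theta\in\Omega$, define the signed measure
$$\nu_\theta=\sum_\gamma\langle\nabla\lambda,\Pi_\gamma\nabla\ell\rangle(\theta)\,\delta_\gamma,$$
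where $\gamma$ runs over the eigenvalues of $H(\theta)$. Its moments are $\langle\nabla\lambda,H^j\nabla\ell\rangle$. Since $\langle\nabla\lambda,e\rangle=D^3\ell[e,e,e]$, it has a nonzero atom at $\lambda(\theta)$.

For $\boldsymbol\eta\in\mathbb R^T$, let $F_{\boldsymbol\eta}$ denote gradient descent on $\ell$ with these step sizes.

**Lemma E.1.** *Let $\theta^1,\dots,\theta^n\in\Omega$ have linearly independent measures $\nu_{\theta^i}$. Then there are $T$ and $\boldsymbol\eta\in(0,\infty)^T$ at which all $F_{\boldsymbol\eta}(\theta^i)$ lie in $\Omega$ and the map $\boldsymbol\eta\mapsto(\lambda(F_{\boldsymbol\eta}(\theta^i)))_{i\le n}$ has rank $n$.*

*Proof.* Let $\Psi(\boldsymbol\eta)=(F_{\boldsymbol\eta}(\theta^i))_{i\le n}$. Choose $T$ so that the maximal rank of $\Psi$ is as large as possible. By analyticity, this rank is attained at positive $\boldsymbol\eta$ arbitrarily close to zero.

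Appending a step of size $\zeta$ cannot increase the rank. For small $\zeta$, this step has invertible differential $I-\zeta H$. So the field $(I-\zeta H)^{-1}\nabla\ell$, evaluated at the $n$ points of $\Psi(\boldsymbol\eta)$, lies in the range of $D\Psi(\boldsymbol\eta)$. Expanding in $\zeta$, the same holds for every $H^j\nabla\ell$.

Independence of the measures gives $j_1,\dots,j_n$ for which the matrix $\big(\langle\nabla\lambda,H^{j_l}\nabla\ell\rangle(\theta^i)\big)_{i,l}$ is invertible. It remains invertible at the points $F_{\boldsymbol\eta}(\theta^i)$ for small $\boldsymbol\eta$, which proves the lemma. ∎

Suppose that a stack of $R$ scans of width $N$ computes the layer. We eliminate its scans one at a time, as in round elimination for pointer chasing (Nisan & Wigderson, 1993). We use the fact that a continuous map from an $n$-dimensional cube to $\mathbb R^{n-1}$ has an infinite fiber (Hurewicz & Wallman, 1941, Theorem VI 7).

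Write $\pi(w)$ for the resting point of the layer after the word $w$.

**Claim.** *For each $r=0,\dots,R$ there is a set $\mathcal S_r$ of words of a common length such that:*

- *the first $r$ scans end in the same states on all these words;*
- *$\pi(w)\in\Omega$ for all $w\in\mathcal S_r$;*
- *$\lambda(\pi(w))$ takes infinitely many values on $\mathcal S_r$.*

For $r=0$, apply Lemma E.1 to the single point $\theta_0$, and then Lemma 3.2.

Assume the claim for some $r<R$, and put $n=RN+1$. Choose $w^1,\dots,w^n\in\mathcal S_r$ successively, so that $\lambda(\pi(w^i))$ lies outside the supports of the earlier measures $\nu_{\pi(w^l)}$. These $n$ measures are linearly independent.

By Lemmas E.1 and 3.2, for large $j$ the map
$$\boldsymbol\eta\longmapsto\big(\lambda(\pi(w^i\,\iota_j(\boldsymbol\eta)))\big)_{i\le n} \tag{9}$$
has rank $n$ at some positive point where all these resting points lie in $\Omega$. It is therefore defined and injective on a small $n$-dimensional cube $Q$.

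Append $\iota_j(\boldsymbol\eta)$ to any $w^i$. During the appended chunk, the states of the first $r$ scans depend on $\boldsymbol\eta$ but not on $i$. The same is then true of the encodings of scan $r+1$.

Record the final states of the first $r$ scans, together with the product of these encodings over the chunk. This defines a continuous map $Q\to\mathbb R^{(r+1)N}$ that does not depend on $i$. Since $(r+1)N<n$, it has an infinite fiber $Q'$.

As (9) is injective, one of its coordinates, say the $i$-th, takes infinitely many values on $Q'$. Set
$$\mathcal S_{r+1}=\{w^i\,\iota_j(\boldsymbol\eta):\boldsymbol\eta\in Q'\}.$$
These words share the prefix $w^i$, so by associativity scan $r+1$ also ends in the same state on all of them. This proves the claim.

**Conclusion.** The words of $\mathcal S_R$ give equal outputs under every continuation. By Lemma 3.2, for each plain word $u$ and query $q$, the value $g_q(F_u(\pi(w)))$ is independent of $w\in\mathcal S_R$. By analyticity and $(*)$, every function of $\mathcal O$ takes a single value on the points $\pi(w)$.

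The moments (6) of the measures $\mu_\theta$ associated with $H$ belong to $\mathcal O$. So all the measures $\mu_{\pi(w)}$ coincide. Each has an atom at $\lambda(\pi(w))$, because $\nabla\ell\in\operatorname{range}J_k^\top$ and $\langle\nabla\ell,e\rangle\ne0$. This gives infinitely many atoms to a measure that has at most $D$, a contradiction. ∎

## F. Proof of Proposition 4.4

**The condition is analytic.** Fix $(k,v)$ and $H=\nabla^2\ell$. Define the polynomial
$$p(\lambda)=D^3\ell[y_\lambda,y_\lambda,y_\lambda],\qquad y_\lambda=\operatorname{adj}(\lambda I-H)\nabla\ell .$$
At a multiple eigenvalue of the symmetric matrix $H$, the adjugate vanishes. At a simple one, it is a nonzero multiple of $ee^\top$. So Definition 4.2 holds at $\theta$ with this $(k,v)$ exactly when $\operatorname{tr}\big(p(H)^2\big)\ne0$. This trace is analytic in $\theta$, so it suffices to find one triple $(\theta,k,v)$ at which the condition holds.

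**A point where it holds.** Choose $(\theta',k)$ with $y=\partial h^\top h\ne0$, which is possible by hypothesis. Take $W=s\,e_1h^\top$, where $e_1$ is the first basis vector of $\mathbb R^o$ and $s\ne0$. Then
$$JJ^\top=|h|^2I+s^2|y|^2e_1e_1^\top .$$
The top eigenvalue of $J^\top J$ is therefore simple, with eigenvector $n=\nabla g_1=(e_1h^\top,sy)$, and $Jn=|n|^2e_1$.

For $v=g_k(\theta)$ we have $H=J^\top J$ and
$$D^3\ell[n,n,n]=3|n|^2D^2g_1[n,n]=3|n|^2\big(2s|y|^2+O(s^3)\big),$$
which is nonzero for small $s\ne0$.

Now take $v=g_k(\theta)-\epsilon e_1$, so that $\nabla\ell=\epsilon n$. For small $\epsilon\ne0$, the top eigenvalue stays simple and its unit eigenvector stays close to $n/|n|$. Both conditions of Definition 4.2 then hold. ∎
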